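# Satisfiability of Shapes for Property Graphs with First-Class Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-CORE data model stores paths alongside nodes and edges, each with its own identity and labels. The shape language ProGS constrains only nodes and edges, and its authors left open both its satisfiability problem and its extension to stored paths. We study the two questions together. We start from the fragment of ProGS with recursion, negation, edge counting and existential path expressions, but without constants, property values or comparisons. To this we add regular constraints on stored paths and the counting of their visits. Satisfiability over finite graphs is then undecidable, even if all stored paths are acyclic, have three edges and are counted only at their endpoints. It becomes decidable once the shapes declare a *capacity*, that is, a bound on how often stored paths may use an edge. Path lengths, node degrees and the number of paths through a node may remain unbounded. The problem is NExpTime-complete for unary and 2ExpTime-complete for binary capacities. A capacity no longer suffices if shapes may count neighbours, or may count distinct paths through elements that a path is allowed to repeat.

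**Keywords:** Property Graphs · Stored Paths · Shapes · Finite Satisfiability

## 1 Introduction

Train routes, network circuits and provenance chains are data items that are themselves paths. The G-CORE model [1] therefore gives paths identities and labels, just as it does for nodes and edges. Seifer, Lämmel and Staab [21] introduced ProGS, a counterpart of SHACL for property graphs, and showed that its validation problem is NP-complete. They excluded stored paths, and named both satisfiability and first-class paths as future work. Satisfiability underlies the static analysis of schemas: it tells whether a schema is consistent and whether it implies a given constraint.

Consider a railway graph whose nodes are stations, whose edges are tracks and whose stored paths are routes. A schema may say that every route leads from a depot to a depot, that a depot starts at most two routes, and that an ordinary station has one outgoing track. Constraints of this modest kind already simulate counter machines. Suppose, however, that the schema also says that routes use each track at most four times. We show that one such constraint makes satisfiability decidable.

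For nodes and edges alone, finite satisfiability is usually reduced to linear equations between the numbers of neighbourhoods of each kind. Stored paths pose two further difficulties. Pieces of paths that fit together locally may close up into cycles that belong to no path. Also, a node may lie on arbitrarily many paths, so there are infinitely many kinds of neighbourhood.

**Contributions.** We define PathGS, which adds path shapes to a fragment of ProGS. The fragment omits constants, property values, comparisons and counting along path expressions. We obtain the following results for satisfiability over finite graphs.

| Shape sets | Satisfiability |
|---|---|
| With a capacity in unary | NExpTime-complete |
| With a capacity in binary | 2ExpTime-complete |
| Without a capacity | Undecidable, already for acyclic paths of three edges |
| With capacity 1 and neighbour counting | Undecidable |
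| With a capacity and counting of distinct paths through edges | Decidable for trails and acyclic paths, undecidable for walks |
| With a capacity and counting of distinct paths through nodes | Decidable for acyclic paths, undecidable for trails and walks |

The fourth line separates the two kinds of number restriction in ProGS, which count edges and reachable nodes, respectively. The upper bounds also decide whether a shape set with a capacity implies a non-recursive shape set.

**Outline.** Section 2 presents the data model and Section 3 the language. Section 4 determines the complexity of satisfiability under a capacity. Section 5 contains the undecidability results. Sections 6 and 7 cover related work and open questions. The proof of the upper bounds is in Appendix A.

## 2 Foundations

We use the path property graphs of G-CORE, without key-value annotations. An edge $e$ from $u$ to $v$ has two *darts*: $e^+$ leads from $u$ to $v$, and its reverse $e^-$ leads from $v$ to $u$. A *walk* is a sequence $v_0d_1v_1\dots d_mv_m$, with $m\ge0$, in which each dart $d_j$ leads from $v_{j-1}$ to $v_j$.

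As in GQL [6], a walk is a *trail* if it repeats no edge, and *acyclic* if it repeats no node. It is *reduced* if no dart is immediately followed by its reverse. Acyclic walks are trails, and trails are reduced.

**Definition 1 (Path Property Graph).** A *graph* is a tuple $G=(N,E,P,\rho,\delta,\lambda)$. Here $N$, $E$ and $P$ are disjoint finite sets of nodes, edges and stored paths. The function $\rho:E\to N\times N$ gives the ends of each edge, $\delta$ assigns a walk to each stored path, and $\lambda$ assigns a finite set of labels to each element. A path labelled *Trail* must be a trail, and a path labelled *Acyclic* must be acyclic. These two labels are the *mode labels*.

Let $\delta(\pi)=v_0d_1\dots d_mv_m$. The pair $(\pi,j)$ is a *visit* to $v_j$. If $j\ge1$, it is also a *use* of the edge of $d_j$. The *load* of an edge is its number of uses.

## 3 Shapes for Path Property Graphs

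### 3.1 Definition of Shapes

A language for stored paths should describe the course of a path, count paths where they start and end, and count them along the way. We use three sorts of constraints, for nodes, edges and paths. Each sort contains $\top$, labels and the shape names of that sort, and is closed under $\neg$ and $\wedge$. The remaining constructs are

$$
\begin{aligned}
\phi_N &::= \dots \mid\ \geqslant_i^{\rightarrow}\phi_E \mid\ \geqslant_i^{\leftarrow}\phi_E \mid \exists p.\phi_N \mid\ \geqslant_i^{A}\phi_P \mid\ \geqslant_i^{\mathrm{end}}\phi_P\\
\phi_E &::= \dots \mid\ \Leftarrow\phi_N \mid\ \Rightarrow\phi_N \mid\ \geqslant_i^{\mathrm{use}}\phi_P\\
\phi_P &::= \dots \mid\ \Leftarrow\phi_N \mid\ \Rightarrow\phi_N \mid \langle A\rangle .
\end{aligned}
$$

Numbers $i\ge1$ are written in binary. As in ProGS, $p$ is a regular expression over edge labels and their inverses. It ranges over all walks of the graph, whether stored or not.

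The symbol $A$ stands for a nondeterministic finite automaton without empty transitions. Its letters are $\phi_E^+$ and $\phi_E^-$, which match a forward and a backward dart of an edge satisfying $\phi_E$. In examples we write automata as regular expressions, use $/$ for concatenation and omit the superscript $+$.

The constraint $\langle A\rangle$ says that a stored path matches $A$. The constraint $\geqslant_i^A\phi_P$ counts those visits by paths satisfying $\phi_P$ at which the part travelled so far matches $A$. If $A$ accepts every walk, it counts all visits. If $A$ accepts only the empty word, it counts the paths that start at the node, and we write $\geqslant_i^{\mathrm{start}}$. Disjunction, $\leqslant_i$ and $=_i$ are the usual abbreviations.

A *shape* is a triple $\langle s,\phi,t\rangle$ of a name, a constraint and a target, all of one sort. The target is $\bot$ (no element), a label, or $\top$ (every element of the sort). A shape set has exactly one shape for each name that it mentions. References may be recursive.

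**Example 1.** The following shapes belong to the railway schema.

$$
\begin{aligned}
&{}_P\langle s_1,\ \langle \mathit{track}^*\rangle\wedge{\Leftarrow}\mathit{Depot}\wedge{\Rightarrow}\mathit{Depot},\ \top\rangle\\
&{}_N\langle s_2,\ \leqslant_2^{\mathrm{start}}\top,\ \mathit{Depot}\rangle\\
&{}_E\langle s_3,\ \leqslant_4^{\mathrm{use}}\top,\ \top\rangle
\end{aligned}
$$

**Definition 2 (Capacity).** A shape set *has capacity $k$* if it contains an edge shape with target $\top$ and constraint $\leqslant_k^{\mathrm{use}}\top$.

### 3.2 Shape Semantics

We keep the three-valued semantics of [5,21]. An *assignment* $\Sigma$ gives a value in $\{0,\frac12,1\}$ to each pair of a shape name and an element of its sort. Shape names are evaluated by $\Sigma$, labels are two-valued, negation is $1-x$, and conjunction is the minimum.

The constraints $\Leftarrow\phi$ and $\Rightarrow\phi$ take the value of $\phi$ at the first and the last node of the edge or path. The value of $\exists p.\phi$ is the maximum value of $\phi$ at a node reachable along $p$. The value of $A$ on a walk is the maximum, over accepting runs whose directions match the darts, of the minimum value of the letters on their edges. An empty maximum is $0$ and an empty minimum is $1$. The value of $\langle A\rangle$ at $\pi$ is that of $A$ on $\delta(\pi)$.

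A counting constraint takes the $i$-th largest value in the family given below. It is $0$ if the family has fewer than $i$ members.

| Constraint | One member for each | Value of the member |
|---|---|---|
| $\geqslant_i^{\rightarrow}\phi$, $\geqslant_i^{\leftarrow}\phi$ | outgoing, respectively incoming, edge | $\phi$ at the edge |
| $\geqslant_i^{A}\phi$ | visit $(\pi,j)$ to the node | minimum of $\phi$ at $\pi$ and $A$ on the first $j$ darts |
| $\geqslant_i^{\mathrm{end}}\phi$ | path ending at the node | $\phi$ at the path |
| $\geqslant_i^{\mathrm{use}}\phi$ | use $(\pi,j)$ of the edge | $\phi$ at $\pi$ |

**Definition 3 (Conformance).** A graph *conforms* to $S$ if some assignment $\Sigma$ has the following two properties for every $\langle s,\phi,t\rangle\in S$. At each element $x$ of the right sort, $\Sigma(s,x)$ equals the value of $\phi$ at $x$. At each target $x$, this value is $1$.

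### 3.3 Relationship to ProGS

PathGS adds path shapes, the counting of stored paths and the target $\top$. It omits identifiers of nodes and edges, property values and the comparisons $\odot$. Of the ProGS constraints $\geqslant_i p.\phi$, which count distinct reachable nodes, it retains only the case $i=1$. Theorem 4 shows that this last restriction is needed even when $p$ is a single step.

## 4 Complexity

**Definition 4 (Satisfiability).** Given a shape set $S$ and a *goal label* $l$, the problem $\mathrm{SAT}(S,l)$ asks whether some graph that conforms to $S$ has a node labelled $l$.

We first remove recursion and path expressions. A *specification* consists of a goal label, a number $k$ and one *axiom* of each sort. An axiom is a constraint without shape names and without $\exists p$. A *model* is a graph in which every element satisfies the axiom of its sort, every load is at most $k$, and some node has the goal label.

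**Proposition 1.** *Given $S$ with capacity $k$ and a label $l$, one can compute in polynomial time a specification that has a model if and only if $\mathrm{SAT}(S,l)$ holds. Its number exceeds $k$ by at most a polynomial in $|S|$.*

*Proof.* For $\tau\in\{\frac12,1\}$ we define a two-valued constraint $\phi^\tau$ saying that $\phi$ has value at least $\tau$. A shape name $s$ becomes a fresh label $s^\tau$. We put $(\neg\phi)^1=\neg\phi^{1/2}$ and $(\neg\phi)^{1/2}=\neg\phi^1$. The translation commutes with all other constructs. For each shape $\langle s,\phi,t\rangle$, the axioms require $s^1\to s^{1/2}$, both equivalences $s^\tau\leftrightarrow\phi^\tau$, and $t\to s^1$.

Next reserve a fresh path label *Aux*. Exempt *Aux* paths from the path axiom and exclude them from all existing counts.

We now eliminate the constraints $\exists p.\phi$, innermost first. Take an automaton for $p$ without empty transitions. Call a pair $(u,q)$ of a node and a state *terminal* if $q$ is accepting and $u$ satisfies $\phi$. Introduce a node label $X_q$ for each state $q$, and replace $\exists p.\phi$ by the disjunction of the $X_q$ with $q$ initial.

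For each transition $t=(q,a^\varepsilon,q')$, introduce an edge label $M_t$ that may occur only on edges labelled $a$. If $e$ has this label and $e^\varepsilon$ leads from $u$ to $v$, we speak of an *arrow* from $(u,q)$ to $(v,q')$. Let $B_{f,q}$ be the automaton with initial state $f$ and accepting state $q$ that follows arrows in either direction. Thus each $t=(q_1,a^\varepsilon,q_2)$ gives it the transitions $(q_1,M_t^\varepsilon,q_2)$ and $(q_2,M_t^{-\varepsilon},q_1)$. Add the following conditions, which have polynomial size.

1. The label $X_q$ holds at $u$ if $(u,q)$ is terminal, or if one step of the automaton leads from $(u,q)$ to a pair $(v,q')$ with $X_{q'}$ at $v$.
2. Each pair has at most one outgoing arrow, and terminal pairs have none.
3. A node labelled $X_q$ satisfies $\geqslant_1^{B_{f,q}}(\mathit{Aux}\wedge{\Leftarrow}\phi)$ for some accepting state $f$.

By (1), $X_q$ holds at $u$ whenever a terminal pair is reachable from $(u,q)$. Conversely, if $X_q$ holds at $u$, then (3) connects $(u,q)$ to a terminal pair by arrows taken in either direction. By (2), there is then a directed sequence of arrows to that pair. So the replacement is correct, and deleting the *Aux* paths from a model gives a graph that conforms to $S$.

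In the other direction, take a conforming graph and give the $X_q$ their intended meaning. For each non-terminal pair that reaches a terminal one, choose the first step of a shortest such run as its arrow. The arrows form trees rooted at the terminal pairs. Store a depth-first tour of each tree as an *Aux* path. An edge carries at most one arrow per transition, so its load grows by at most twice the number of transitions. ∎

**Theorem 1.** *For shape sets with a capacity, $\mathrm{SAT}$ is in NExpTime if the capacity is written in unary, and in 2ExpTime if it is written in binary.*

The proof is in Appendix A. It cuts a model into neighbourhoods of single nodes and shows that two conditions suffice to reassemble such neighbourhoods into a model. The ends of edges must balance, and each kind of path segment must be traceable to the start of a path. Both conditions can be tested on a finite set of generators.

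For the lower bounds we use *configuration* nodes and *token* nodes. Each token has exactly one outgoing edge labelled *in*, which leads to the configuration that owns it. A number is stored at a token by one label per bit. Equality and successor between the numbers at the two ends of a path are then short Boolean combinations of $\Leftarrow$ and $\Rightarrow$ constraints.

**Theorem 2.** *$\mathrm{SAT}$ is NExpTime-hard for capacity 4 and 2ExpTime-hard for binary capacities. Both bounds hold without shape references and with all stored paths acyclic.*

*Proof.* For the first claim we encode the tiling of a $2^n\times2^n$ torus with a prescribed initial segment, which is NExpTime-hard [3]. Every token carries two coordinates modulo $2^n$ and a tile. Every stored path matches $\mathit{in}/\mathit{in}^-$ and is labelled either *Hor* or *Ver*. It increases the corresponding coordinate by one, preserves the other, and joins compatible tiles. Each token starts exactly one path of each kind and ends exactly one of each kind. Tokens in the initial segment carry the prescribed tiles. The goal label marks a configuration that owns exactly one token with coordinates $(0,0)$.

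The paths give bijections between this configuration's tokens at adjacent positions. Hence it owns exactly one token at each position, and these tokens form a tiling. Conversely, a tiling gives a conforming graph in which every edge has load 4.

For the second claim, take an alternating Turing machine with a cyclic tape of $2^n$ cells. We may assume that all its computations halt and that each non-halting configuration has two moves, $0$ and $1$. Acceptance is 2ExpTime-hard [4]. The content of a cell includes the state if the head is there. Its content after move $b$ is therefore a function of the old contents of three adjacent cells.

Each token now carries an address and a triple of contents. As above, *Hor* paths force every configuration to own exactly one token per address. They also check that consecutive triples overlap correctly. A configuration has at most one outgoing edge labelled $\mathit{next}_b$ for each $b$, leading to a configuration. If it has one, each of its tokens starts a path matching $\mathit{in}/\mathit{next}_b/\mathit{in}^-$. This path ends at a token with the same address whose middle entry is the updated content.

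Universal configurations have both edges, existential ones have at least one, and rejecting states are forbidden. The goal label marks the initial configuration. In a conforming graph, induction on the height of the computation tree shows that the machine accepts. Conversely, an accepting tree gives a conforming graph with loads at most $\max(2^n,5)$. ∎

**Corollary 1.** *For shape sets with a capacity, $\mathrm{SAT}$ is NExpTime-complete in the unary case and 2ExpTime-complete in the binary case.*

**Corollary 2.** *Let $S$ have a capacity and let $S'$ be non-recursive. Deciding whether every graph conforming to $S$ conforms to $S'$ is coNExpTime-complete in the unary case and 2ExpTime-complete in the binary case.*

*Proof.* Rename the shapes of $S'$ apart, replace their targets by $\bot$ and add them to $S$. Their values on any graph are uniquely determined and two-valued. Require each node with a fresh goal label to witness a violation: the node itself, an outgoing edge or a path starting there is an original target of a shape of $S'$ that it fails. The resulting instance is satisfiable exactly when the implication fails. For hardness, let $S'$ forbid the goal label of a given instance. ∎

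## 5 Limits of Decidability

We first show that the capacity cannot be dropped.

**Theorem 3.** *$\mathrm{SAT}$ is undecidable. This holds without shape references and without $\exists p$, even if all stored paths are acyclic, have three edges and are counted only where they start and end.*

*Proof.* We encode the halting of a deterministic two-counter machine started with empty counters [16]. An instruction halts, increments a counter, or tests a counter and decrements it if it is positive.

Every configuration carries exactly one instruction label, and every token exactly one of the labels $C_1,C_2$. Edges labelled *next* join configurations. A configuration has at most one incoming *next* edge. It has no outgoing one if it halts, and exactly one otherwise. The goal label marks a configuration with the first instruction, no tokens and no incoming *next* edge.

Every stored path matches $\mathit{in}/\mathit{next}/\mathit{in}^-$ and joins tokens of the same counter. A token starts at most one path and ends at most one. Call it *spent* if it starts none, and *new* if it ends none. For a *next* edge from $u$ to $v$, the paths thus form a counter-preserving bijection between the tokens of $u$ that are not spent and the tokens of $v$ that are not new. An edge shape requires the following of each such edge, for $c\in\{1,2\}$.

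- The node $v$ owns exactly one new $C_c$ token if $u$ increments counter $c$, and none otherwise.
- The node $u$ owns exactly one spent $C_c$ token if it tests counter $c$ and owns a $C_c$ token, and none otherwise.
- The node $v$ carries the instruction that follows that of $u$, given the outcome of the test if there is one.

The numbers of tokens along *next* edges from a goal node therefore follow the run of the machine. This sequence cannot repeat a node, so in a finite graph it reaches the halting instruction. Conversely, a halting run gives a conforming graph. ∎

No bound that grows with the graph can replace the capacity. Let $f$ be any function that tends to infinity. A disjoint union of copies of a conforming graph conforms and has the same maximum load. Every satisfiable instance therefore has a witness with loads at most $f(|N|)$.

ProGS distinguishes the number of edges at a node from the number of its neighbours. With stored paths, this distinction affects decidability.

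**Theorem 4.** *Extend PathGS by the ProGS constraints $\geqslant_2 a.\phi$ and $\geqslant_2 a^-.\phi$ for edge labels $a$. Then $\mathrm{SAT}$ is undecidable for capacity 1, even if all stored paths are acyclic.*

*Proof.* In the preceding reduction, replace each count of *in* or *next* edges by the count of the corresponding neighbours. Tokens still have unique owners, and configurations still have at most one successor and one predecessor. The same bijections exist, so a conforming graph still yields a halting run. In the graph built from a halting run, give each stored path its own parallel copies of its three edges. All loads are then at most 1. ∎

Finally, one may wish to count the distinct paths through an element in addition to their visits.

**Theorem 5.** *Fix one mode for all stored paths: walk, trail or acyclic. Add to PathGS, either for nodes or for edges, the constraint that at least $i$ distinct stored paths through the element satisfy $\phi_P$. For shape sets with a capacity, $\mathrm{SAT}$ is decidable if and only if the mode forbids repeating elements of that sort. The undecidable cases need capacity at most 3.*

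*Proof.* If repetition is forbidden, distinct paths correspond to visits or uses, and Theorem 1 applies.

Otherwise we reduce from the existence of a doubly periodic tiling, which is undecidable [8]. Each node has exactly one incoming and one outgoing edge for each of the labels $h$ and $v$. These edges define two permutations of the nodes. Each node carries a tile compatible with those of its neighbours. It also carries a colour in $\{0,1\}^2$, whose first bit is flipped by $h$ and whose second bit is flipped by $v$. It remains to force the permutations to commute.

For counting at nodes, let all stored paths match $h/v/h^-/v^-$ and let every node start one. Require that a node of colour $c$ lie on at most one path whose first node has colour $c$. A path from $x$ ends at a node $x'$ of the same colour, and $x'$ also starts a path. The two paths must coincide, so $x'=x$.

For counting at edges, use $h/v/h^-/v^-/h$. Require that an $h$ edge whose source has colour $c$ lie on at most one path whose first node has colour $c$. The last edge of a path from $x$ is the first edge of a path from the same node $x'$ as before. Again $x'=x$.

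Commuting permutations of a finite set give a doubly periodic tiling. Conversely, such a tiling gives a torus with even side lengths. On this torus the paths of the first construction are trails and all loads are 2. In the second construction the loads are at most 3. ∎

Restricting repetition thus helps satisfiability, although it makes the evaluation of regular path queries harder [15].

## 6 Related Work

Leinberger et al. [12] approach SHACL containment through description logics. Pareti, Konstantinidis and Mogavero [18] map satisfiability and containment for many SHACL fragments. They also reduce partial to total assignments, as the first step of Proposition 1 does. Oudshoorn, Ortiz and Šimkus [17] study static analysis of recursive SHACL, including finite satisfiability under the well-founded semantics. Seifer et al. [22] infer shapes for query results in a fragment of ProGS without qualified number restrictions. To our knowledge, no earlier work treats satisfiability for constraints that count stored paths.

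Reducing finite satisfiability to linear constraints goes back to Lenzerini and Nobili [13]. It yields ExpTime procedures for $\mathcal{ALCQI}$ [14] and for guarded two-variable logic with counting [20]. Our balance condition and elimination procedure follow this tradition. The torus construction in Theorem 2 adapts that of Tobies [23], with a configuration node playing the part of a nominal. Theorem 5 uses the familiar grid technique for number restrictions on role chains [2].

The closest results combine counting or two-variable logic with reachability. Kotek et al. [11] add trees to $\mathcal{ALCQIO}$ and restore reachability by exchanging edges, an idea that Lemma 3 also uses. Jung, Lutz and Zeume [10] decide fragments of $\mathcal{SHOIF}$ with regular roles. Jeż, Michaliszyn and Witkowski [9] treat two-variable logic with arbitrarily many successors. The distinguished lists and trees in such logics are named in the signature. In our setting a node can lie on unboundedly many paths, each of which must be continued and counted separately. Without stored paths, PathGS is essentially graded converse PDL on finite multigraphs. That special case is not our subject, and we do not claim that our bound is tight for it.

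## 7 Concluding Remarks

Regular path shapes and cardinality constraints on stored paths make satisfiability undecidable. In PathGS, a declared bound on edge loads restores decidability without bounding path lengths or node degrees. A language designer who wants to keep this guarantee should count edges rather than neighbours, and should count distinct paths only at elements that they cannot repeat.

We do not settle shapes with constants. Constants prevent the copying of elements on which Lemmas 1 and 3 depend. We also leave property values aside, and we have not implemented the procedure.

## A Proofs

We prove Theorem 1. By Proposition 1, it suffices to decide whether a specification has a model. Fix one of size $n$ with number $k$. "Exponential" means at most $2^{\mathrm{poly}(n)}$.

### A.1 Covers

**Lemma 1.** *Let $G$ be a graph, possibly violating its mode labels, and let $g\ge1$. For some $D\ge1$ there is a cover $G'$, with $D$ copies of each element of $G$, that has the following properties.*

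1. *Copies have the same loads and satisfy the same subconstraints of the axioms as their originals. Copies of trails are trails, and copies of acyclic paths are acyclic.*
2. *Each tree in $G$ lifts to $D$ disjoint trees.*
3. *There is no closed reduced walk of length between $1$ and $g$. In particular, reduced paths of length at most $g$ lift to acyclic paths.*

*Proof.* Free groups are residually finite. Hence the free group on $E$ has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $g$ is trivial. Put $D=|\Gamma|$. Take the nodes $N\times\Gamma$. For each edge $e$ from $u$ to $v$ and each $\gamma\in\Gamma$, take an edge from $(u,\gamma)$ to $(v,\gamma e)$. Lift each stored path from every copy of its first node, and copy all labels.

The incident edges, visits, path ends and uses at a copy correspond bijectively to those at the original. This gives (1) by induction on constraints, since any repetition in a lifted path also projects to a repetition. Unique lifting of walks gives (2). A closed reduced walk spells a reduced word that is trivial in $\Gamma$, which gives (3). ∎

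### A.2 Cutting Models into Stars

**Types and states.** We count the goal label and the mode labels among the subconstraints of the axioms. A *type* of a sort is a truth assignment to the subconstraints of that sort that respects $\top$, $\neg$ and $\wedge$ and makes the axiom true.

A *state* $q$ consists of a path type $\theta$ and, for each automaton $A$ in the axioms, a set $F_A$ of states of $A$. Let $\eta$ be an edge type and $\varepsilon\in\{+,-\}$. The state $q\cdot\eta^\varepsilon$ keeps $\theta$ and advances each $F_A$ along the transitions $\phi^\varepsilon$ with $\phi$ true in $\eta$. For a node type $\nu$, we call $q$

- *initial at $\nu$* if each $F_A$ is the set of initial states and $\theta(\Leftarrow\phi)=\nu(\phi)$ for all such subconstraints;
- *final at $\nu$* if $\theta(\Rightarrow\phi)=\nu(\phi)$ for all such subconstraints, and $\theta(\langle A\rangle)$ is true exactly when $F_A$ contains an accepting state.

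**Tags and links.** We shall group the uses of an edge into *strands*. An open strand crosses the edge once. A closed strand crosses it and later returns.

A *tag* describes a strand. An *open* tag is a tuple $(c,q_1,q_2)$ and a *closed* tag is a tuple $(c,q_1,q_2,q_3,q_4)$. Here $c\in\{0,\dots,2k\}$ is a colour, and all the states have the same path type. In a closed tag, this type has no mode label. The outward step leads from $q_1$ to $q_2$, and the return from $q_3$ to $q_4$.

A *link* $\beta$ describes an edge. It consists of an edge type $\eta$, a colour $c$ and a list of pairs $(\varepsilon,\sigma)$, where $\sigma$ is a tag of colour $c$. We require $q_2=q_1\cdot\eta^\varepsilon$ and, for closed tags, $q_4=q_3\cdot\eta^{-\varepsilon}$. Count each open tag as one use and each closed tag as two. There must be at most $k$ uses, and their path types must give every $\geqslant_i^{\mathrm{use}}\phi$ its value in $\eta$.

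A *slot* is a link together with a position in its list. A *port* has the form $(\beta,\mathrm{src})$ or $(\beta,\mathrm{dst})$. A slot with $\varepsilon=+$ is *outgoing* at the first of these ports and *incoming* at the second. For $\varepsilon=-$ the roles are exchanged. A source port *fits* $\nu$ if $\eta(\Leftarrow\phi)=\nu(\phi)$ for all such subconstraints. Destination ports are treated likewise, using $\Rightarrow$.

**Families.** A family records what a path does at a node between arriving on one strand and returning on it, leaving for good, or ending. For each node type $\nu$, define a directed multigraph $K_\nu$. It has a source, a sink and the vertices $(h,q)$, where $q$ is a state and $h$ is a tag or the symbol $\mathsf{root}$. Its arcs are as follows.

| Arc | From | To | Condition |
|---|---|---|---|
| start | source | $(\mathsf{root},q)$ | $q$ is initial at $\nu$ |
| arrival of $h$ | source | $(h,q_2(h))$ | $h$ is a tag |
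| child $\sigma$ | $(h,q_1(\sigma))$ | $(h,q_4(\sigma))$ | $\sigma$ is closed |
| child $\sigma$ | $(h,q_1(\sigma))$ | sink | $\sigma$ is open, and $h$ is open or $\mathsf{root}$ |
| return | $(h,q_3(h))$ | sink | $h$ is closed |
| end | $(h,q)$ | sink | $q$ is final at $\nu$, and $h$ is open or $\mathsf{root}$ |

In addition, a child arc exists only if $h=\mathsf{root}$ or the colours of $h$ and $\sigma$ differ. A *family* is a directed walk from the source to the sink. Each of its passages through a vertex $(h,q)$ represents a visit in state $q$.

**Definition 5 (Star).** A *star* consists of a node type $\nu$, a finite list of ports that fit $\nu$, a finite list of families in $K_\nu$, and two tag-preserving bijections. The first matches the incoming slots at the listed ports with the occurrences of arrival arcs. The second matches the outgoing slots with the occurrences of child arcs. The ports, visits and end arcs must give each counting subconstraint its value in $\nu$. Here a visit counts for $\geqslant_i^A\phi$ if its path type makes $\phi$ true and its set $F_A$ contains an accepting state. A *goal star* is one whose type has the goal label.

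A *wiring* is a finite collection of copies of stars, with a partial matching between ports $(\beta,\mathrm{src})$ and $(\beta,\mathrm{dst})$. It is *complete* if all ports are matched. Each matched pair is an edge, which carries one strand for each slot of $\beta$.

At its outgoing end, a strand is a child in some family. Its *parent* is the strand on which that family arrives, or $\mathsf{root}$ if the family begins with a start arc. Following parents from a strand gives its *chain*. A child and its parent have different colours, so a chain traces a reduced walk.

**Lemma 2.** *The specification has a model if and only if some complete wiring contains a goal star and has all its chains ending at $\mathsf{root}$.*

*Proof.* Take a model. By Lemma 1 we may assume that it has no loops. Give each element its true type and each visit its true state.

Read each stored path with a stack. If the next dart reverses the top dart, pop. Otherwise push it. Each push gives a strand, which is closed if it is later popped. Its parent is the strand beneath it, or $\mathsf{root}$ if there is none. A child leaves the node at which its parent arrives and does not reverse the parent's dart. As there are no loops, the two lie on different edges.

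For each strand whose parent is a strand, draw a conflict from its edge to the edge of its parent. At most $k$ conflicts leave any edge. Every subgraph of the conflict graph thus has average degree at most $2k$, and the graph has a proper colouring with $2k+1$ colours.

This determines the tags and links. Paths with mode labels are reduced and so have no closed strands. The visits of a path at which a given strand is on top of the stack form one family, as do those at which the stack is empty. We obtain a complete wiring, and its chains end at $\mathsf{root}$ because they descend the stack.

Conversely, take such a wiring. Its stars and edges are the nodes and edges of a graph. Its strands form a forest below the families that begin with a start arc. Define the walk of a family recursively. For each child in order, cross its edge, follow the walk of the family in which it arrives, and cross back if it is closed.

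By induction, the family of a closed strand gives a closed walk that transforms $q_2$ into $q_3$. Every other family gives a walk that ends in a state final at its last node. Store the walk of each family that begins with a start arc, and label all elements according to their types. The visits, ends and uses of these paths are exactly those recorded in the stars and links.

Induction on subconstraints now shows that all types are true. For $\Leftarrow$ and $\Rightarrow$, use that ports fit and that paths run from initial to final states. For an automaton $A$, its letters are evaluated correctly by induction, so $F_A$ is the set of states reached by the prefix read so far. Counting constraints follow from the definitions of links and stars.

A path with a mode label has only open strands, and consecutive ones have different colours. It is therefore reduced. Lemma 1, with $g$ at least the length of every stored path, makes all such paths acyclic and yields a model. ∎

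### A.3 Removing Cycles

A star has the *move* $a\to b$ if one of its outgoing slots $a$ is a child in a family that arrives on slot $b$. It has the move $a\to\mathsf{root}$ if that family begins with a start arc.

A finite multiset of stars is *balanced* if it has equally many source and destination ports for each link. It is *grounded* if, from each slot of each link occurring in it, some sequence of moves of its stars leads to $\mathsf{root}$. These sequences may use different stars for different slots of the same link. The next lemma shows that they can nevertheless be realised together.

**Lemma 3.** *The specification has a model if and only if some balanced and grounded multiset contains a goal star.*

*Proof.* The stars of the wiring in Lemma 2 form such a multiset. Conversely, let $\mathcal M$ be one. We construct a complete wiring whose parent relation has no cycle.

*Step 1: an absorbing tree for each link.* For each link $\beta$ occurring in $\mathcal M$, join copies of two of its stars by an edge with link $\beta$. Call this the *central edge*. We extend it to a finite wiring $T_\beta$, shaped as a tree, in which the chains of all strands of the central edge end at $\mathsf{root}$.

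Treat these strands one at a time. A chain traces a reduced walk in the current tree. It therefore ends at $\mathsf{root}$ or reaches an incoming slot $a$ at an unmatched port. In the latter case choose moves $a\to a_1\to\dots\to\mathsf{root}$. Attach a new copy of a star with the first move, using the port that holds the child of this move. If the parent is a slot, it lies at a different port, because its colour differs. That port is unmatched, so we can continue with the next move. The chain eventually ends at $\mathsf{root}$, and later additions do not change it. No such chain returns to the central edge.

*Step 2: few cycles and many trees.* Take enough copies of $\mathcal M$ to contain all the $T_\beta$ disjointly. The remaining ports are balanced, so we can match them. Let the resulting complete wiring have $L$ strands. If $L=0$, we are done.

Otherwise apply the construction of Lemma 1 to its nodes and edges with $g=(k+1)L$, copying the stars. The new wiring has $DL$ strands and $D$ copies of each $T_\beta$, and all these trees are disjoint. Distinct cycles of the parent relation share no strand, and each has length greater than $g$. There are thus fewer than $D/(k+1)$ cycles.

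A closed reduced walk cannot stay within a forest. On each cycle, we can therefore choose an edge that belongs to none of the trees. Let $Z$ be the set of chosen edges.

At most $k|Z|$ chains start on edges of $Z$. Each meets at most one central edge, since it then ends inside that edge's tree. For each link, at least $D-k|Z|\ge|Z|$ central edges are met by none of these chains. Assign to each $e\in Z$ such a central edge $e'$ with the same link, using each at most once.

*Step 3: rewiring.* For every $e\in Z$, exchange the destination ports of $e$ and $e'$. Each new edge joins a former port of $e$ to a former port of $e'$. Call a strand on a new edge *absorbed* if its outgoing port belonged to $e'$.

The chain of an absorbed strand follows an old chain of $e'$. It uses only unchanged edges of the tree and ends at $\mathsf{root}$.

The chain of any other strand on a new edge follows an old chain of an edge in $Z$, until it next reaches a rewired port. By the choice of the central edges, this port belonged to an edge in $Z$. It is the incoming port of the next strand, so that strand is absorbed.

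Hence no cycle uses a new edge. A cycle using only unchanged edges would be an old cycle avoiding $Z$, and there is none. All chains end at $\mathsf{root}$, and Lemma 2 applies. ∎

### A.4 Finite Certificates

There are infinitely many stars. We describe them by linear systems with exponentially many rows.

A *pattern* $\omega$ consists of a node type $\nu$, a set $Y$ of arcs of $K_\nu$, and at most one designated move $a\to b$. Every arc of $Y$ must be reachable from the source within $Y$. If a move is designated, $Y$ must contain a child arc for the tag of $a$ that leaves a vertex $(h,q)$. Here $h$ is the tag of $b$, or $\mathsf{root}$ if $b=\mathsf{root}$.

The system $\mathcal L_\omega$ has a nonnegative integer variable for each port that fits $\nu$ and for each arc in $Y$. It requires the following.

- Each arc of $Y$ is used, and flow is conserved at all vertices other than the source and the sink.
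- For each tag, incoming slots and arrival arcs are equal in number, as are outgoing slots and child arcs.
- Each counting subconstraint has its value in $\nu$.
- For a designated move $a\to b$, the port at which $a$ is outgoing occurs. If $b$ is a slot, so does the port at which $b$ is incoming.

We turn inequalities into equations by slack variables.

**Lemma 4.** *Apart from the slack variables, the solutions of $\mathcal L_\omega$ are exactly the port and arc counts of stars with type $\nu$, arc set $Y$ and the designated move.*

*Proof.* The counts of such a star satisfy the system. Given a solution, take each arc with its multiplicity and identify the source with the sink. The result is connected and has equal in- and out-degrees. Cutting an Euler circuit at the source gives the families. If $Y$ is empty, there are none.

The second requirement provides the two bijections, and these can be chosen freely among equal tags. Take a family that uses the child arc required for the designated move. Match that arc with an occurrence of $a$ and, if $b$ is a slot, match the arrival of the family with an occurrence of $b$. ∎

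The next lemma bounds the solutions that we need, independently of the number of variables. Its first half uses the pigeonhole argument of Eisenbrand and Shmonin [7].

**Lemma 5.** *Let $Mz=c$ be a system of $r\ge1$ equations with integer entries of absolute value at most $\Delta\ge1$. Let $s$ be the least positive integer with $2^s>(2s\Delta+1)^r$, so that $s=O(r\log(2r\Delta))$. Call a vector over $\mathbb N$ small if it has at most $s$ nonzero entries, each at most $(1+s\Delta)^r$. Every solution over $\mathbb N$ is a convex combination of small solutions plus a nonnegative combination of small solutions of $Mz=0$. The coefficients can be taken rational.*

*Proof.* Use induction on the size of the support of a solution $z$. Suppose that it has at least $s$ elements, and select $s$ of them. Two distinct subsets of the selected columns have the same sum. Their difference is a nonzero vector $u$ with entries in $\{-1,0,1\}$ and $Mu=0$.

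If $u$ has entries of both signs, move from $z$ in the directions $u$ and $-u$ until an entry vanishes. This writes $z$ as a convex combination of two integer solutions of smaller support. Otherwise assume $u\ge0$. Then $u$ is small, and subtracting its largest possible multiple reduces the support.

For supports of size less than $s$ we use Pottier's bound [19]. It concerns homogeneous systems of $r$ equations in which the absolute values in each row sum to at most $R$. Every solution over $\mathbb N$ of such a system is a sum of solutions over $\mathbb N$ with entries at most $(1+R)^r$. Apply this to the columns in the support together with $-c$, and to the solution $(z,1)$. Exactly one summand has last entry $1$. It gives a small solution, and the others give small homogeneous solutions. ∎

A *generator* is a pattern $\omega$ together with a small solution of $\mathcal L_\omega$, called a *base*, or of its homogeneous version, called a *period*.

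**Definition 6 (Certificate).** A *certificate* is a set of generators with the following properties.

1. Some base has a node type with the goal label.
2. For each period, the set contains a base with the same pattern.
3. From each slot of each link occurring in a generator, the designated moves of the bases lead to $\mathsf{root}$.
4. Some rational combination of all the generators, with strictly positive weights, has balanced port counts.

**Lemma 6.** *The specification has a model if and only if it has a certificate.*

*Proof.* Take the multiset of Lemma 3. Divide the weight of each star equally among the patterns that designate its moves. For a star without moves, use the pattern that designates none. Decompose each resulting solution by Lemma 5, and keep the generators of positive weight. Each pattern used retains a base, and the total port counts are unchanged. This gives a certificate.

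Conversely, scale the weights in (4) to integers. Take each base as often as its weight prescribes. Add each period, multiplied by its weight, to one copy of a base with the same pattern. By Lemma 4, the resulting solutions are realised by stars with the designated moves. These stars form a balanced and grounded multiset with a goal star, and Lemma 3 applies. ∎

### A.5 Proof of Theorem 1

The numbers of types, states, tags and arcs are exponential, even for binary $k$. Each $\mathcal L_\omega$ therefore has exponentially many rows and exponentially bounded entries. A link has a description of length $(k+1)\,\mathrm{poly}(n)$, so the number $m$ of links is at most $2^{(k+1)\mathrm{poly}(n)}$. By the bounds in Lemma 5, a generator has a description of exponential length, and this description can be checked in exponential time.

*Binary capacity.* List all generators, of which there are doubly exponentially many. Repeatedly delete a generator if it violates (2) or (3) relative to the current set, or if it has weight zero in every balanced nonnegative combination of that set. The last test is a linear program.

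No member of a certificate is ever deleted. The final set satisfies (2) and (3). It also satisfies (4), as we see by adding one witnessing combination for each of its members. Hence a certificate exists exactly when the final set satisfies (1). The procedure takes doubly exponential time.

*Unary capacity.* Now $m$ is exponential. We show that any certificate can be reduced to one of exponential size. Fix weights as in (4). For each pattern $\omega$ in the certificate, let $w_\omega\in\mathbb Q^{2m}$ be the weighted sum of the port counts of its generators.

Keep one pattern that witnesses (1). For each slot in use, keep a pattern that designates the first move of a shortest sequence to $\mathsf{root}$. These are at most $km+1$ patterns. By Carathéodory's theorem for cones, the sum of the other $w_\omega$ is a nonnegative combination of at most $2m$ of them. Keep the patterns with positive coefficient, and rescale their weights accordingly.

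Within each retained pattern, keep one base with its weight. Apply Carathéodory's theorem again to reduce the other generators of that pattern to at most $2m$. The total port counts are unchanged, and every retained pattern has a base. We obtain a certificate with at most $(km+2m+1)(2m+1)$ generators.

A nondeterministic algorithm guesses such a set and checks (1)–(4) by graph reachability and linear programming. This takes exponential time. ∎
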